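# What Constrained Policy Optimization Optimizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Policy Optimization (CPO) is a standard algorithm for safe reinforcement learning. Its guarantees concern an update computed from exact expectations. In use, it trains large policies from sampled gradients, and it has been observed to violate its constraint persistently.

We determine the long-run behavior of the sampled algorithm, for general constrained Markov decision processes and smooth policy classes, with no convexity assumption. With $p$ effective parameters, $N$ trajectories per batch and trust region size $\delta$, CPO approaches stationary points of a different problem, in which return and cost may be shifted for free within an ellipse of radius $t=\sqrt{2\delta p/N}$. When the constraint is binding, the violation is $t$ times an explicit coefficient, to leading order, at all but a vanishing fraction of iterations. The coefficient is positive whenever reward and cost noise are uncorrelated. This law holds throughout the range $\max(\delta,N^{-1/2})\ll t\ll1$, $p\ll N^3$. We also show that rescaling one scalar in the update makes every iterate feasible with high probability, using a safety margin that does not grow with $p$.

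## 1. Introduction

An agent that learns in the physical world should respect safety constraints while it learns. Constrained Markov decision processes (CMDPs) express such constraints as limits on expected costs (Altman, 1999). Achiam et al. (2017) introduced CPO to keep neural network policies near these limits at every iteration. CPO linearizes return and cost inside a trust region, and solves for a new Lagrange multiplier at each update.

Experience with the algorithm has been mixed. It enforced constraints better than a primal-dual baseline in the original experiments. On the Safety Gym benchmark, Ray et al. (2019) found the opposite: CPO failed to satisfy its constraint in almost every environment, while primal-dual methods largely succeeded. They attributed this to approximation error. The original theory does not say what that error does, because it assumes exact expectations.

We ask what the sampled algorithm converges to. The answer comes from the way CPO uses its batch. It chooses a step and predicts the cost of that step from the same data. In high dimension, most of the gradient noise lies in directions that have no first-order effect on return or cost. By moving in those directions, CPO obtains a predicted cost reduction that never takes place. Every new batch offers the same reduction again, so the policy can remain infeasible while each update predicts a return to feasibility.

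We turn this observation into a Lyapunov function, and use it to prove three results:

- Sampled CPO approaches stationary points of an explicit *optimistic* CMDP (Theorem 1).
- Its long-run violation obeys a formula that includes the leading constant (Corollary 1). The violation can stay bounded away from zero while $\delta\to0$ and $N\to\infty$.
- Amplifying the measured constraint value removes the dependence of the violation on dimension (Corollary 2).

## 2. Related Work

Several methods guarantee feasibility from samples by making their estimates accurate. Ni and Kamgarpour (2025) analyze a log-barrier policy gradient method. Usmanova and Levy (2025) give a safe primal-dual method for a single constraint. Mestres et al. (2026) prove convergence to KKT points up to a tolerance that vanishes as the estimates improve. Bhattacharjee et al. (2026) study the sample cost of one natural gradient step under a KL budget. Milosevic et al. (2025) name noisy cost advantages as one cause of overshoot in CPO, and redesign its trust region.

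It is known that solving a subproblem with sampled gradients gives a biased direction. See Liu and Vicente (2021), Fernando et al. (2023) and Chen et al. (2023) for multi-objective learning, and Choudhary et al. (2023) for expectation constraints. The remedies there are growing batches, gradient tracking, independent samples and debiasing. The one-step effect is an instance of the optimizer's curse (Smith and Winkler, 2006), and its size is a covariance penalty in the sense of Efron (2004).

To our knowledge, no earlier work identifies the problem that sampled CPO solves over a whole run, or the violation at which it settles. Our analysis keeps the batch size fixed and allows the gradient error to be far larger than the gradient.

## 3. Preliminaries

We consider a CMDP with one constraint and policies $\pi_\theta$, $\theta\in\mathbb R^n$. Let $J(\theta)$ and $J_C(\theta)$ be the expected discounted return and cost. The goal is to maximize $J$ subject to $J_C\le d$. Write
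$$c=J_C-d,\qquad g=\nabla J,\qquad b=\nabla J_C .$$

The trust region is defined by a positive definite matrix $H(\theta)$. Usually this is the Fisher matrix $F(\theta)$, the Hessian of the average KL-divergence, possibly with damping. Gradients at $\theta$ are measured by
$$\langle u,v\rangle=u^TH(\theta)^{-1}v,\qquad \|u\|^2=\langle u,u\rangle .$$
For a $2\times2$ matrix, $\|\cdot\|$ is the operator norm.

## 4. CPO from Samples

Iteration $k$ draws $N$ independent trajectories from $\pi_{\theta_k}$. Each gives unbiased estimates $Z_R,Z_C,Y$ of $g,b,c$. Their batch averages are $\hat g,\hat b,\hat c$. With an estimate $\hat H$ of $H$, the proposed step is
$$x_k=\arg\max_x\ \hat g^Tx\quad\text{s.t.}\quad \beta\hat c+\hat b^Tx\le0,\quad \tfrac12x^T\hat Hx\le\delta. \tag{1}$$
If (1) is infeasible, the proposal is the recovery step
$$x_k=-\sqrt{\frac{2\delta}{\hat b^T\hat H^{-1}\hat b}}\ \hat H^{-1}\hat b. \tag{2}$$
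Degenerate cases may be resolved by any point of the trust region. A line search then picks $s_k\in[0,1]$, and $\theta_{k+1}=\theta_k+s_kx_k$.

For $\beta=1$, these are the proposals of Algorithm 1 of Achiam et al. (2017). We allow a gain $\beta\ge1$ for use in Section 6.

The noise enters through the matrix
$$M(\theta)=\begin{pmatrix}M_{RR}&M_{RC}\\M_{RC}&M_{CC}\end{pmatrix},\qquad M_{ij}=\frac1p\,\mathbb E\langle Z_i,Z_j\rangle .$$
Here $p\ge1$ is an *effective dimension*, chosen so that $M$ has order one.

To see its meaning, stop a trajectory at an independent time $I$ with $\Pr(I=i)=(1-\gamma)\gamma^i$. Let $\psi$ be the sum of the scores $\nabla\log\pi_\theta$ up to that time. The likelihood ratio estimator is $Z_R=\psi R_I/(1-\gamma)$, and $\mathbb E\psi\psi^T=F/(1-\gamma)$. The natural choice is therefore $p=\operatorname{tr}(H^{-1}F)$, which is the number of parameters when $H=F$.

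We make four assumptions, with a constant $L\ge1$.

**Assumption 1 (Smoothness).** Each $\varphi\in\{J,c,M_{RR},M_{RC},M_{CC}\}$ satisfies $|\varphi|\le L$, $\|\nabla\varphi\|\le L$, and
$$|\varphi(\theta+x)-\varphi(\theta)-\nabla\varphi(\theta)^Tx|\le L\,x^TH(\theta)x\quad\text{when }x^TH(\theta)x\le1 .$$

**Assumption 2 (Noise).** We have $M\succeq I/L$ and $\operatorname{Var}Y\le L$. For $Z\in\{Z_R,Z_C\}$ and all $x$,
$$\mathbb E(x^TZ)^2\le L\,x^THx,\qquad \mathbb E\|Z\|^4\le Lp^2 .$$

**Assumption 3 (Constraint qualification).** $\|b\|\ge1/L$ whenever $|c|\le1/L$.

**Assumption 4 (Implementation).** For some $\eta\ge0$, every iteration has $(1-\eta)H\preceq\hat H\preceq(1+\eta)H$. The line search does not stall: $\mathbb E[s_k\mid\text{earlier iterations}]\ge1/L$.

Both $\hat H$ and $s_k$ may depend on the batch in any way, and steps may be rejected. The bound on $\mathbb E(x^TZ)^2$ is automatic for the estimator above when rewards and costs are bounded and $H\succeq F$.

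We write $X\lesssim X'$ or $X=O(X')$ when the implied constant depends only on $L$.

## 5. The Long-Run Behavior of CPO

### 5.1 The Optimistic CMDP

Define
$$t=\sqrt{\frac{2\delta p}{N}},\qquad \tau=\frac t\beta,\qquad \sigma_\theta(\nu)=\sqrt{M_{RR}-2\nu M_{RC}+\nu^2M_{CC}} .$$
Thus $\sigma_\theta(\nu)$ is the noise level, per dimension, of the gradient estimate for the Lagrangian $J-\nu J_C$.

The *optimistic CMDP* lets the learner add a bonus $u=(u_R,u_C)$ to its return and cost:
$$\max_{\theta,u}\ J(\theta)+u_R\quad\text{s.t.}\quad J_C(\theta)+u_C\le d,\quad u^TM^{-1}u\le\tau^2. \tag{3}$$
By Lagrange duality, maximizing over $u$ leaves $J+\inf_{\nu\ge0}\{\tau\sigma_\theta(\nu)-\nu c\}$. We cap the multiplier at a large constant $\Lambda$, and define
$$\Psi(\theta)=J(\theta)+\min_{0\le\nu\le\Lambda}\{\tau\sigma_\theta(\nu)-\nu c(\theta)\}. \tag{4}$$
Let $\nu(\theta)$ be the unique minimizer. The cap belongs only to the analysis. Whenever $0<\nu(\theta)<\Lambda$,
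$$c(\theta)=\tau\,\sigma_\theta'(\nu(\theta)). \tag{5}$$
Below the cap, and with the ellipse held fixed, the stationarity condition for (3) is $g=\nu(\theta)b$.

### 5.2 Convergence

All errors are collected in
$$\varepsilon=t+\frac\delta t+\frac1{\tau\sqrt N}+\sqrt{\frac p{N^3}}+\eta\sqrt{1+\frac pN}+(\beta-1)\frac Np .$$
For $\beta=1$ and $\eta=0$, this is small exactly when $\max(\delta,N^{-1/2})\ll t\ll1$ and $p\ll N^3$. The lower limit asks that $t$ exceed the linearization error and the error in $\hat c$. The ratio $p/N$ may tend to zero, to a constant, or to infinity.

**Theorem 1.** *Under Assumptions 1–4 there are positive constants $\Lambda\ge2L^2$, $B$, $\kappa$ and $\varepsilon_0$, depending only on $L$, such that the following hold when $\varepsilon\le\varepsilon_0$ and $\theta_0$ is feasible.*

*(a) For every $K\ge1$ and $0\le y\le1/(2L)$,*
$$\Pr\Big[\max_{k\le K}c(\theta_k)>B(\tau+\sqrt\delta)+y\Big]\le4Ke^{-\kappa y/\sqrt\delta}.$$

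*(b) For every $K$ with $1/\delta\le K\le e^{\kappa/\sqrt\delta}$,*
$$\frac1K\sum_{k<K}\mathbb E\,\big\|g(\theta_k)-\nu(\theta_k)\,b(\theta_k)\big\|^2\le B\varepsilon .$$

The proof, in Section 10, shows that $\Psi$ increases in expectation until the residual in (b) is small.

The multiplier in (b) is a prescribed function of the current violation. Solving (5) gives
$$\nu(\theta)=\frac{M_{RC}}{M_{CC}}+\frac{c}{M_{CC}}\sqrt{\frac{\det M}{\tau^2M_{CC}-c^2}}\qquad\text{when }0<\nu(\theta)<\Lambda .$$
So sampled CPO acts as a penalty method. At $c=0$, the price it puts on cost is $M_{RC}/M_{CC}$, clipped to $[0,\Lambda]$. That price is determined by the noise. If the task requires a higher one, CPO reaches it by violating the constraint.

### 5.3 The Constraint Violation

Let $\nu^*(\theta)=\langle g,b\rangle/\|b\|^2$. This is the true local price of cost, and equals the Lagrange multiplier at a KKT point.

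**Corollary 1 (Violation law).** *In the setting of Theorem 1(b), suppose that the constraint is binding, in the sense that $\langle g,b\rangle\ge1/L$ whenever $|c|\le1/L$. Suppose also that $c(\theta_0)\ge-1/(4L)$. Then*
$$\frac1K\sum_{k<K}\mathbb E\min\Big\{1,\Big(\frac{c(\theta_k)}{\tau}-\sigma'_{\theta_k}\big(\nu^*(\theta_k)\big)\Big)^2\Big\}\lesssim\varepsilon ,$$
*where a term with $b=0$ counts as $1$. If also $M_{RC}\le0$, then $c(\theta_k)\gtrsim\tau$ at all but an expected fraction $O(\varepsilon)$ of the iterations.*

For the original algorithm, this says that as $\varepsilon\to0$, at all but a vanishing fraction of iterations,
$$J_C(\theta_k)-d=\sqrt{\frac{2\delta p}N}\left(\frac{\nu^*M_{CC}-M_{RC}}{\sqrt{M_{RR}-2\nu^*M_{RC}+\nu^{*2}M_{CC}}}+o(1)\right). \tag{6}$$
CPO settles on the unsafe side when $\nu^*M_{CC}>M_{RC}$, and on the conservative side when the inequality is reversed. The offset persists for a number of iterations exponential in $\delta^{-1/2}$.

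## 6. Practical Consequences

### 6.1 Shrinking the Trust Region

One remedy is to reduce $\delta$. Suppose $p\ge N$, $\beta=1$ and $M_{RC}\le0$. In the setting of Corollary 1, a violation of at most $v$ requires $t\lesssim v$. By (10) below, one iteration changes the expected return by $O(tN/p)$. A fixed gain in return then takes at least order $p/v$ trajectories, so this remedy slows learning in proportion to the safety it buys.

### 6.2 Amplifying the Constraint Value

The gain $\beta$ shrinks the ellipse in (3) while leaving the step length unchanged. It needs no extra samples and no state carried between iterations.

**Corollary 2 (Feasibility throughout training).** *Let Assumptions 1–4 hold with $p\ge N$. Choose $\tau\in[\sqrt{2\delta},t]$ and set $\beta=t/\tau$. Let $\varepsilon$ and $K$ satisfy the conditions of Theorem 1(b), with the constants for $2L$. For $\omega\in(0,1/2)$, put*
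$$m=B'\big(\tau+\sqrt\delta\log(K/\omega)\big),$$
*where $B'$ is a large enough constant depending only on $L$. Suppose that $m\le1/(2L)$ and $J_C(\theta_0)\le d-m$, and run the algorithm with limit $d-m$.*

*Then, with probability at least $1-\omega$, we have $J_C(\theta_k)\le d$ for every $k\le K$. Moreover, there are multipliers $\nu_k\in[0,\Lambda]$ with $\nu_k(d-J_C(\theta_k))\lesssim m$ and*
$$\frac1K\sum_{k<K}\mathbb E\|g(\theta_k)-\nu_kb(\theta_k)\|^2\lesssim t+\frac1{\tau\sqrt N}+\sqrt{\frac Np}+\sqrt{\frac p{N^3}}+\eta\sqrt{\frac pN}.$$

These are approximate KKT conditions for the original CMDP. For example, when $\delta N$ is large, the choice $\beta=\sqrt{p/N}$ gives a margin of order $\sqrt\delta\log(K/\omega)$. Up to the logarithm, this is the $\sqrt\delta$ that appears in Proposition 2 of Achiam et al. for the exact update.

## 7. Connections to Prior Work

The primal-dual baseline of Achiam et al. updates its multiplier by $\nu_{k+1}=(\nu_k+a\hat c_k)_+$. Since $\nu_{k+1}\ge\nu_k+a\hat c_k$, summing gives
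$$\frac1K\sum_{k<K}\mathbb E\,c(\theta_k)\le\frac{\mathbb E\nu_K}{aK}.$$
This holds for any gradient noise. If the multiplier stays bounded, the baseline has no persistent positive offset. Stooke et al. (2020) interpret this update as integral control. In their terms, Theorem 1 shows that sampled CPO is a proportional controller, and (6) is its steady-state error. This gives a mechanism for the reversal reported by Ray et al. (2019).

The appendix of Achiam et al. reports unsafe steps when the size of the cost gradient was overestimated. It also reports that the higher-dimensional tasks worked best with a smaller advantage estimation parameter for cost than for reward. Formula (6) agrees with this. When $M_{RC}=0$, its coefficient increases with $M_{CC}$ and *decreases* with $M_{RR}$. We do not claim that this was the only source of error in either set of experiments.

## 8. Examples

We verify Assumptions 1 and 2, with constants independent of dimension, for parameter-space exploration (Sehnke et al., 2010). Take any CMDP with bounded rewards and costs, and any controller with $p$ weights, such as a ReLU network. Each episode draws weights $a=\theta+z$ with $z\sim\mathcal N(0,I_p)$, and yields a normalized return and cost $R,C\in[-1,1]$.

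This is a one-step CMDP with a Gaussian policy. Its KL-divergence is exactly quadratic, so $\hat H=H=I$ and $\eta=0$. Use $Z_R=zR$, $Z_C=zC$ and $Y=C-d$, with $|d|\le1$. Let $W(a)$ be the second moment matrix of $(R,C)$ given $a$.

**Proposition 1.** *If $W(a)\succeq w_0I$ for all $a$, with $w_0>0$, then Assumptions 1 and 2 hold with $L$ depending only on $w_0$.*

*Proof.* We have $M(\theta)=\mathbb E[\|z\|^2W(\theta+z)]/p\succeq w_0I$. Also $\mathbb E(x^TZ)^2\le x^Tx$, $\mathbb E\|Z\|^4\le3p^2$ and $\operatorname{Var}Y\le1$.

Let $\phi$ be the standard Gaussian density. Each function in Assumption 1 is the convolution of a bounded function with $\phi$ or with $\phi\|z\|^2/p$. For a unit vector $v$, write $z_v=v^Tz$. The first two derivatives of these kernels along $v$ are $\phi$ times
$$-z_v,\qquad z_v^2-1,\qquad \frac{2z_v-z_v\|z\|^2}p,\qquad \frac{2-4z_v^2+(z_v^2-1)\|z\|^2}p .$$
Each has $L^1$ norm bounded by an absolute constant. ∎

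For a concrete case, let $R,C\in\{\pm1\}$ be independent given $a$, each with mean $\frac12\operatorname{sign}(a_1)$. Let $d=0$ and $\theta_0=0$, which is already optimal. Then $M_{RR}=M_{CC}=1$ and $M_{RC}=1/4$. Also $g=b$, and this vector is bounded away from zero near $c=0$. So Corollary 1 applies with $\nu^*=1$, for any line search that does not stall, and (6) becomes
$$J_C(\theta_k)-d=(1+o(1))\sqrt{\frac{3\delta p}{4N}} .$$
Here $\gamma=0$, so Proposition 2 of Achiam et al. gives zero violation for the exact update.

Now fix a small constant $t$, and take $p=N^2$ and $\delta=t^2/(2N)$. As $N\to\infty$, the trust region vanishes and the batch grows without bound. Still, all but an expected fraction $O(t)$ of the iterates violate the constraint by at least $t/2$.

## 9. Discussion

We showed that sampled CPO approaches stationary points of an optimistic CMDP. This identifies its long-run violation and leads to a one-line correction with a guarantee for every iterate.

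The results have limits. They concern one constraint, as does Algorithm 1 of Achiam et al., and they assume unbiased gradient estimates and a line search that does not stall. They also need an accurate trust region matrix, which generally excludes a Fisher matrix estimated from the same batch when $p\gtrsim N$. They establish stationarity and make no claim of global optimality. The correction has not been tested experimentally.

## 10. Appendix

The proof uses three standard tools: a merit function with a capped multiplier (Han, 1977), a variance calculation for high-dimensional sample means (Bai and Saranadasa, 1996), and an exponential drift bound (Hajek, 1982). We prove each in the form needed. The central step is Lemma 4.

### 10.1 Proof of Theorem 1

#### 10.1.1 Preliminaries

Throughout, $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/2$ is small enough in terms of $L$. Put
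$$r=\sqrt{2\delta},\qquad \alpha=\frac pN,\qquad h=\frac t{1+\alpha},\qquad \bar h=\frac r{\sqrt{1+\alpha}},\qquad q=\frac1N+\frac1p .$$
Since $t=r\sqrt\alpha$, direct substitution gives
$$h\le\bar h,\qquad t\bar h\le r^2,\qquad \min(\tau,\bar h)\le2h,\qquad \frac{\bar h}{\sqrt N}=h\sqrt q,\qquad \bar h\sqrt\alpha=h\sqrt{1+\alpha}. \tag{7}$$
For the third relation, use $\tau$ when $\alpha\le1$ and $\bar h$ otherwise. We also have
$$r\le\varepsilon,\qquad \delta\le\varepsilon h,\qquad \sqrt q\le2\varepsilon,\qquad qr\le8\varepsilon h. \tag{8}$$
The first two follow from $r\le t/2+\delta/t=\delta/h$. The third follows from $N^{-1/2}\le\tau\varepsilon$ and $p^{-1/2}=r/(t\sqrt N)\le r\varepsilon$. For the last, $qr/h=q(1+\alpha)/\sqrt\alpha$. This is at most $4\sqrt{p/N^3}$ if $\alpha\ge1$, and at most $4r^2/\sqrt\alpha\le8\delta/t$ if $\alpha\le1$.

Write $u\cdot v=u^T\hat H^{-1}v$ and $|u|^2=u\cdot u$. Assumption 4 gives
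$$|u\cdot v-\langle u,v\rangle|\le2\eta\|u\|\|v\|.$$
For $w\in\mathbb R^2$ and $Q\succeq0$, write $|w|_Q^2=w^TQw$. Let $w(\nu)=(1,-\nu)^T$ for finite $\nu$, and $w(\infty)=(0,-1)^T$. Let $\hat G=[\hat g,\hat b]$.

**Lemma 1.** *If $\hat g$ and $\hat b$ are linearly independent, there is $\nu\in[0,\infty]$ such that the proposal is*
$$x=r\hat H^{-1}\hat Gw(\nu)/|\hat Gw(\nu)|.$$
*The quantity $\beta\hat c+\hat b^Tx$ is nonpositive if $\nu<\infty$, and nonnegative if $\nu>0$.*

*Proof.* If $\beta\hat c\ge r|\hat b|$, the proposal is (2), which is the only feasible point in the case of equality. Take $\nu=\infty$. Otherwise (1) is strictly feasible, and its KKT conditions give $\hat g-\nu\hat b=\lambda\hat Hx$ with $\nu,\lambda\ge0$. Independence forces $\lambda>0$, so the trust region constraint is tight. The sign conditions are feasibility and complementary slackness. ∎

Let $\mathcal M$ be the set of symmetric $2\times2$ matrices with eigenvalues in $[1/(2L),3L]$. It contains every $M(\theta)$. For $Q\in\mathcal M$, put $\sigma_Q(\nu)=|w(\nu)|_Q$. Differentiation gives
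$$Q_{CC}-\sigma_Q'^2=\sigma_Q\sigma_Q''=\det Q/\sigma_Q^2. \tag{9}$$
Define
$$P_Q(y)=\min_{0\le\nu\le\Lambda}\{\tau\sigma_Q(\nu)-\nu y\},$$
with unique minimizer $\nu_Q(y)$. The function $P_Q$ is concave, with derivative $-\nu_Q$. For $\Delta=(\Delta_R,\Delta_C)$, define
$$U_Q(y;\Delta)=\Delta_R+P_Q(y+\Delta_C)-P_Q(y).$$
This is the change in $\Psi$ when return and cost change by $\Delta$ and the noise matrix is fixed.

**Lemma 2.** *Let $Q,Q'\in\mathcal M$, $y,y'\in\mathbb R$ and $e=\|Q-Q'\|+|y-y'|/\tau$. With constants depending on $L$ and $\Lambda$:*

1. *$\tau\sigma_Q(\nu)-\nu y-P_Q(y)\gtrsim\tau(\nu-\nu_Q(y))^2$ for $\nu\in[0,\Lambda]$.*
2. *$|\nu_Q(y)-\nu_{Q'}(y')|\lesssim e$ and $|P_Q(y)-P_{Q'}(y')|\lesssim\tau e$.*
3. *$|U_Q(y;\Delta)-U_{Q'}(y';\Delta)|\lesssim e\min(\tau,|\Delta_C|)$.*

*Proof.* By (9), the function $\nu\mapsto\sigma_Q(\nu)-\nu y/\tau$ is strongly convex on $[0,\Lambda]$, uniformly over $\mathcal M$. This gives part 1. Replacing $(Q,y)$ by $(Q',y')$ changes this function and its derivative by $O(e)$ uniformly, which gives part 2. For part 3, either apply the bound on $P$ at both endpoints, or integrate the bound on $\nu$ over an interval of length $|\Delta_C|$. ∎

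Next we split a batch into signal and noise. Fix an iteration and condition on the past. Let $V$ be the span of $g$, $b$ and the gradients of the three entries of $M$ at $\theta_k$. Let $\Pi$ be the projection onto $V$ that is orthogonal for the product $u\cdot v$. Define
$$\tilde g=\Pi\hat g,\qquad \tilde b=\Pi\hat b,\qquad \zeta=|\tilde g-g|+|\tilde b-b| .$$
In the same product, let $T$ be the Gram matrix of $(\tilde g,\tilde b)$, and let $\alpha\hat M$ be that of $(\hat g-\tilde g,\hat b-\tilde b)$. The Gram matrix of $(\hat g,\hat b)$ is then exactly $T+\alpha\hat M$.

**Lemma 3.** *There is an event $\mathcal G$ with $\Pr(\mathcal G^c)\lesssim q$ on which $\zeta$, $\|\hat M-M\|$ and $|\hat c-c|$ are all at most $1/(8L^2)$. Moreover,*
$$\mathbb E[\mathbf 1_{\mathcal G}\zeta]\lesssim N^{-1/2}+\eta\sqrt\alpha,\qquad \mathbb E[\mathbf 1_{\mathcal G}\|\hat M-M\|]\lesssim\varepsilon .$$

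*Proof.* Define $\Pi_0,\zeta_0,\hat M_0$ in the same way, using the nonrandom product $\langle\cdot,\cdot\rangle$. Since $\dim V\le5$, Assumption 2 gives $\mathbb E\|\Pi_0Z\|^2\le5L$. Hence $\mathbb E\zeta_0^2\lesssim1/N$.

Each entry of $\hat M_0$ has the form
$$\frac1{Np}\sum_{j,l\le N}\langle X_j,X_l'\rangle ,$$
where $X_j$ and $X_j'$ are the images under $I-\Pi_0$ of gradient estimates from trajectory $j$. They have mean zero, because $g,b\in V$.

The terms with $j=l$ contribute a mean within $5L/p$ of the corresponding entry of $M$, and a variance of at most $L/N$. For $j\ne l$,
$$\mathbb E\langle X_j,X_l'\rangle^2\le L\,\mathbb E\|X_l'\|^2\le L^2p .$$
These terms have mean zero, and are uncorrelated across distinct unordered pairs. Their total contribution has second moment at most $2L^2/p$. Thus $\mathbb E\|\hat M_0-M\|^2\lesssim q$. Also $\mathbb E(\hat c-c)^2\le L/N$.

Let $\mathcal G$ be the event that $\zeta_0$, $\|\hat M_0-M\|$ and $|\hat c-c|$ are at most $1/(32L^2)$. Chebyshev's inequality gives $\Pr(\mathcal G^c)\lesssim q$.

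It remains to change the inner product. Let $X=(I-\Pi_0)\hat g$. On $\mathcal G$ we have $\|X\|\lesssim\sqrt\alpha$. Since $\langle X,v\rangle=0$ for $v\in V$, we get $|\Pi X|\lesssim\eta\sqrt\alpha$. Now
$$\tilde g=\Pi_0\hat g+\Pi X,\qquad \hat g-\tilde g=X-\Pi X,$$
and likewise for $\hat b$. Therefore $\zeta\le2\zeta_0+O(\eta\sqrt\alpha)$ and $\|\hat M-\hat M_0\|\lesssim\eta$ on $\mathcal G$. The claims follow from (8) and $\eta\sqrt{1+\alpha}\le\varepsilon$. ∎

On $\mathcal G$ we have $\hat M\in\mathcal M$ and $|\tilde g|,|\tilde b|\le2L$. In particular $\hat g$ and $\hat b$ are independent, so Lemma 1 applies. For $v\in V$, it gives
$$|v^Tx|\le r|v|\frac{|w|_T}{|w|_{T+\alpha\hat M}}\lesssim\bar h|v|,\qquad w=w(\nu).$$
Every proposal satisfies $x^THx\le2r^2$, and $r^2\le2\varepsilon\bar h$. So each function $\varphi$ in Assumption 1 satisfies
$$|\varphi(\theta_{k+1})-\varphi(\theta_k)|\lesssim\begin{cases}\bar h&\text{on }\mathcal G,\\ r&\text{always.}\end{cases} \tag{10}$$
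Since $qr\lesssim\bar h$, the expected absolute change is $O(\bar h)$, and $\bar h\le tN/p$.

#### 10.1.2 Main Results

The next lemma is deterministic. In it, $\Delta$ represents the real effect of a step, and $u$ the part of the predicted effect that comes from noise.

**Lemma 4.** *The constant $\Lambda\ge2L^2$ can be chosen, depending only on $L$, so that the following holds. Let $\rho,a>0$ satisfy $\rho\sqrt a=\tau$. Let $T$ be the Gram matrix of vectors $\tilde g,\tilde b$ of norm at most $2L$. Let $Q\in\mathcal M$ and $\Gamma=T+aQ$. For $\nu\in[0,\infty]$ and $w=w(\nu)$, put*
$$\Delta=\frac{\rho\,Tw}{|w|_\Gamma},\qquad u=\frac{\rho\,aQw}{|w|_\Gamma}.$$
*Suppose that $y+\Delta_C+u_C$ is nonpositive if $\nu<\infty$ and nonnegative if $\nu>0$. Suppose also that $|\tilde b|\ge1/(2L)$ if $\nu>\Lambda$. Then*
$$U_Q(y;\Delta)\gtrsim\frac\tau{1+a}\,|\tilde g-\nu_Q(y)\tilde b|^2 .$$

*Proof.* We use twice that $\rho/\sqrt{1+a}\ge\tau/(1+a)$.

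*Case 1: $\nu>\Lambda$.* This case fixes $\Lambda$. Until it is fixed, implied constants do not depend on it.

Rescale $w$ to $(1/\nu,-1)^T$, which changes neither $\Delta$ nor $u$. The entries of $T$ and $Q$ are bounded, while $T_{CC}\ge1/(4L^2)$ and $Q_{CC}\ge1/(2L)$. So the three ratios
$$\frac{-(Tw)_C}{T_{CC}},\qquad \frac{-(Qw)_C}{Q_{CC}},\qquad \frac{|w|_\Gamma^2}{T_{CC}+aQ_{CC}}$$
are all $1+O(1/\Lambda)$. Also $|(Tw)_R|\le8L^2$. Put $D=-\Delta_C$. For large $\Lambda$,
$$D\gtrsim\rho/\sqrt{1+a},\qquad |\Delta_R|\le64L^4D .$$

By hypothesis, $y\ge D-u_C$. Hence, for $0\le z\le D/2$,
$$y-z\ \ge\ \frac D2-u_C\ \ge\ \big(1-O(1/\Lambda)\big)\,\rho\,\frac{aQ_{CC}+T_{CC}/2}{\sqrt{aQ_{CC}+T_{CC}}}\ \ge\ \big(1-O(1/\Lambda)\big)\,\tau\sqrt{Q_{CC}} .$$
The last step uses $(X+X'/2)^2\ge X(X+X')$.

Let $\nu_1=128L^4+2$. By (9), the ratio $\sigma_Q'(\nu_1)/\sqrt{Q_{CC}}$ is at most a constant less than $1$, uniformly over $\mathcal M$. Fix $\Lambda\ge\nu_1$ so large that $y-z\ge\tau\sigma_Q'(\nu_1)$ for all such $z$. Then $\nu_Q(y-z)\ge\nu_1$ for $0\le z\le D/2$, and
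$$U_Q(y;\Delta)=\Delta_R+\int_0^D\nu_Q(y-z)\,dz\ \ge\ -64L^4D+\frac{\nu_1D}2=D\gtrsim\frac\tau{1+a}.$$
This suffices, because $|\tilde g-\nu_Q(y)\tilde b|\le2L(1+\Lambda)$.

*Case 2: $\nu\le\Lambda$.* Take any $\nu'\in[0,\Lambda]$. Cauchy–Schwarz and $\sqrt a\,|w|_Q\le|w|_\Gamma$ give $w(\nu')^Tu\le\tau\sigma_Q(\nu')$. Therefore
$$\tau\sigma_Q(\nu')-\nu'(y+\Delta_C)\ge u_R-\nu'(y+\Delta_C+u_C)\ge u_R ,$$
and so $P_Q(y+\Delta_C)\ge u_R$.

The hypotheses give $\nu(y+\Delta_C+u_C)=0$, which implies
$$\Delta_R+u_R=w^T(\Delta+u)-\nu y=\rho|w|_\Gamma-\nu y .$$
Combining these two facts,
$$U_Q(y;\Delta)\ge\rho\big(|w|_\Gamma-\sqrt a\,|w|_Q\big)+\big(\tau\sigma_Q(\nu)-\nu y-P_Q(y)\big).$$
The first term is at least $\rho|w|_T^2/(2|w|_\Gamma)\gtrsim\tau|w|_T^2/(1+a)$. The second is $\gtrsim\tau(\nu-\nu_Q(y))^2$ by Lemma 2. Finally,
$$|\tilde g-\nu_Q(y)\tilde b|^2\le2|w|_T^2+8L^2(\nu-\nu_Q(y))^2 .\qquad∎$$

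We now show that a sampled step has exactly this form, for slightly perturbed values of $M$ and $c$. Write $\mathcal R(\theta)=\|g-\nu(\theta)b\|^2$, and note that $\mathcal R\lesssim1$.

**Lemma 5.** *There are constants $\kappa_1,B_1>0$ such that, whenever $c(\theta_k)\le1/L$,*
$$\mathbb E[\Psi(\theta_{k+1})-\Psi(\theta_k)\mid\text{past}]\ge h\big(\kappa_1\mathcal R(\theta_k)-B_1\varepsilon\big).$$

*Proof.* Work first on $\mathcal G$, with $x$, $\nu$ and $w=w(\nu)$ from Lemma 1. Set
$$\rho=\frac r{\sqrt\beta},\qquad a=\frac\alpha\beta,\qquad Q=\hat M-\frac{\beta-1}\alpha\,T,\qquad y=\hat c .$$
Then $\rho\sqrt a=\tau$ and $\Gamma=T+aQ=(T+\alpha\hat M)/\beta$. Since $(\beta-1)/\alpha\le\varepsilon$, we have $Q\in\mathcal M$ and
$$\frac\tau{1+a}=\frac t{\beta+\alpha}\ge\frac h2 .$$
The vectors in Lemma 4 are
$$\Delta=(\tilde g^Tx,\ \tilde b^Tx),\qquad \Delta+u=\hat G^Tx/\beta .$$
So Lemma 1 supplies the sign conditions.

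If $\nu>\Lambda$, then $\hat c\ge-r|\hat b|/\beta\ge-O(r+t)$. It follows that $|c|\le1/L$, and Assumption 3 and Lemma 3 give $|\tilde b|\ge1/(2L)$. Thus Lemma 4 applies:
$$U_Q(\hat c;\Delta)\gtrsim h\,|\tilde g-\nu_Q(\hat c)\tilde b|^2 .$$

Let
$$e=\|Q-M\|+|\hat c-c|/\tau+\zeta+\eta,\qquad \Delta^0=(g^Tx,\ b^Tx).$$
We pass to the true quantities in three steps.

- By Lemma 2, $|\tilde g-\nu_Q(\hat c)\tilde b|^2=\mathcal R(\theta_k)+O(e)$.
- By Lemma 2, the bound $|\Delta_C|\lesssim\bar h$ and (7), we have $U_Q(\hat c;\Delta)=U_M(c;\Delta)+O(he)$.
- Since $\tilde g-g$ and $\tilde b-b$ lie in $V$, we have $\Delta-\Delta^0=O(\bar h\zeta)$. The function $U_M(c;\cdot)$ is $(1+\Lambda)$-Lipschitz.

Hence, for a constant $\kappa_2>0$,
$$U_M(c;\Delta^0)\ge\kappa_2h\,\mathcal R(\theta_k)-O(he+\bar h\zeta). \tag{11}$$

By Assumption 1, linearizing $J$ and $c$ changes $\Psi(\theta_{k+1})$ by $O(\delta)$. By Lemma 2 and (10), freezing $M$ changes it by $O(\tau\bar h)$, which is $O(\delta)$ by (7). The function $U_M(c;\cdot)$ is concave and vanishes at zero. Therefore, on $\mathcal G$,
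$$\Psi(\theta_{k+1})-\Psi(\theta_k)\ge U_M(c;s_k\Delta^0)-O(\delta)\ge s_kU_M(c;\Delta^0)-O(\delta). \tag{12}$$
Off $\mathcal G$, the change in $\Psi$ is $O(r)$, by (10) and Lemma 2.

Now take expectations in (11) and (12). Assumption 4 gives $\mathbb E[s_k\mathbf 1_{\mathcal G}]\ge1/(2L)$. Lemma 3 and $\operatorname{Var}\hat c\le L/N$ give $\mathbb E[\mathbf 1_{\mathcal G}e]\lesssim\varepsilon$. Lemma 3 and (7) give
$$\bar h\,\mathbb E[\mathbf 1_{\mathcal G}\zeta]\lesssim h\sqrt q+h\eta\sqrt{1+\alpha}\lesssim h\varepsilon .$$
The remaining errors are $O(\delta+qr)$, which is $O(h\varepsilon)$ by (8). ∎

The last lemma controls how far the iterates move from the constraint boundary.

**Lemma 6.** *There are constants $B_2,\kappa_3>0$ such that the following holds. If $B_2(\tau+r)\le y_0\le y_1\le1/L$ and $c(\theta_0)\le y_0$, then*
$$\Pr\Big[\max_{k\le K}c(\theta_k)>y_1\Big]\le4Ke^{-\kappa_3(y_1-y_0)/r}.$$
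*If $\langle g,b\rangle\ge1/L$ whenever $|c|\le1/L$, the same statement holds for $-c$.*

*Proof.* Write $c_k=c(\theta_k)$. By (10), we can choose $\lambda=\kappa_3/r$ so that $\xi=\lambda(c_{k+1}-c_k)$ always lies in $[-1,1]$.

Suppose that $y_0\le c_k\le y_1$, and condition on the past. Let $\mathcal G'=\mathcal G\cap\{|\hat c-c_k|\le\tau\}$. Chebyshev's inequality gives $\Pr(\mathcal G\setminus\mathcal G')\le L\varepsilon^2$. On $\mathcal G'$,
$$\beta\hat c\ge(B_2-1)(t+r)>r|\hat b|$$
for large $B_2$, because $|\hat b|\lesssim\sqrt{1+\alpha}$. So the proposal is the recovery step.

By Assumption 3 and Lemma 3, $b\cdot\hat b=b\cdot\tilde b\gtrsim1$. Hence
$$-b^Tx=r\,\frac{b\cdot\hat b}{|\hat b|}\gtrsim\bar h .$$
The linearization error is $O(s_kr^2)=O(s_k\varepsilon\bar h)$. It follows that $c_k-c_{k+1}\gtrsim s_k\bar h$ on $\mathcal G'$.

Assumption 4 and (10) now bound the negative and positive parts of $\xi$:
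$$\mathbb E\xi_-\gtrsim\lambda\bar h,\qquad \mathbb E\xi_+\lesssim\lambda(\varepsilon^2\bar h+qr)\lesssim\varepsilon\lambda\bar h .$$
On $[-1,1]$ we have $e^\xi\le1+2\xi_+-\xi_-/2$. So $\mathbb Ee^\xi\le1$ when $\varepsilon_0$ is small.

Stop the process when $c_k$ first exceeds $y_1$, and let $W_k=\exp(\lambda(c_k-y_0))$ for the stopped process. If $c_k\ge y_0$, then $\mathbb E[W_{k+1}\mid\text{past}]\le W_k$. Otherwise $W_{k+1}\le3$. Thus $\mathbb EW_K\le1+3K$, and Markov's inequality gives the claim.

For $-c$, suppose that $y_0\le-c_k\le y_1$. On $\mathcal G'$ we have $\beta\hat c<-r|\hat b|$, so $\nu=0$ in Lemma 1. The extra hypothesis and Lemma 3 give $b\cdot\tilde g\ge1/(2L)$. Therefore $b^Tx=r\,(b\cdot\tilde g)/|\hat g|\gtrsim\bar h$. The rest of the argument is unchanged. ∎

*Proof of Theorem 1.* Part (a) is Lemma 6 with $y_0=B_2(\tau+r)$ and $y_1=y_0+y$. Here $y_0\le1/(4L)$ when $\varepsilon_0$ is small.

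For (b), let $S$ be the first $k$ with $c(\theta_k)>1/L$. Sum Lemma 5 over $k<\min(S,K)$. Since $|\Psi|\lesssim1$,
$$\frac1K\sum_{k<K}\mathbb E[\mathcal R(\theta_k)\mathbf 1_{k<S}]\lesssim\varepsilon+\frac1{hK}\le2\varepsilon ,$$
where the last step uses $K\ge1/\delta$ and (8).

Lemma 6 gives $\Pr(S<K)\le4Ke^{-\kappa_3/(2Lr)}$. If $\kappa$ is small and $K\le e^{\kappa/\sqrt\delta}$, this is at most $4e^{-\kappa_3/(4Lr)}\lesssim r\le\varepsilon$. Since $\mathcal R\lesssim1$, part (b) follows. ∎

### 10.2 Proofs of the Corollaries

*Proof of Corollary 1.* Apply Lemma 6 to $c$ and to $-c$, with $y_0=1/(4L)$ and $y_1=1/L$. Except with probability $O(\varepsilon)$, we have $|c(\theta_k)|\le1/L$ for all $k\le K$.

At such a point, $L^{-3}\le\nu^*\le L^2$, and
$$\mathcal R(\theta)=\|g-\nu^*b\|^2+(\nu(\theta)-\nu^*)^2\|b\|^2\ge(\nu(\theta)-\nu^*)^2/L^2 .$$
If $|\nu(\theta)-\nu^*|\ge L^{-3}$, then $\mathcal R(\theta)\gtrsim1$. Otherwise $0<\nu(\theta)<\Lambda$, so (5) holds. By (9), $\sigma_\theta''$ is bounded, and therefore
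$$|c/\tau-\sigma_\theta'(\nu^*)|\lesssim|\nu(\theta)-\nu^*| .$$
In both cases the summand in the corollary is $O(\mathcal R(\theta))$. Theorem 1(b) gives the first claim.

If $M_{RC}\le0$, then $\sigma_\theta'(\nu^*)\ge\nu^*M_{CC}/\sigma_\theta(\nu^*)\gtrsim1$ at these points. Markov's inequality gives the second claim. ∎

*Proof of Corollary 2.* Since $m\le1/(2L)$, Assumptions 1–4 hold for the limit $d-m$ with $2L$ in place of $L$. Apply Theorem 1(a) with $y=m/2$. For large $B'$,
$$B(\tau+\sqrt\delta)\le m/2\qquad\text{and}\qquad 4Ke^{-\kappa m/(2\sqrt\delta)}\le\omega .$$
This proves feasibility.

Let $\nu_k$ be the minimizer in (4) at $\theta_k$, for the limit $d-m$. If $\nu_k>0$, then
$$J_C(\theta_k)-d+m>\tau\sigma'_{\theta_k}(0)\ge-O(\tau).$$
So $\nu_k(d-J_C(\theta_k))\lesssim m$.

Finally, $p\ge N$ gives $\delta/t\le t/2$, and $\beta\le\sqrt\alpha$ gives $(\beta-1)N/p\le\sqrt{N/p}$. The stated residual bound is then Theorem 1(b). ∎
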